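# How long must a Bayesian network be sampled?

Claude

*Autonomous unpublished manuscript*

### Near instance-optimal interruptible sampling from black-box tables

**Abstract.** Rejection sampling from a Bayesian network (BN) takes $1/\Pr(\text{evidence})$ iterations in expectation. It uses the rows of the probability tables only as black boxes to draw from. We ask how much better a method with this access can be. Cost is measured in *sweeps*, each consisting of one draw from every row. Computation is free.

We construct a single exact sampler with two guarantees on every BN of size $M$ with positive tables. If some *interruptible* exact sampler (one whose cost is independent of its output) needs $s$ sweeps in expectation on that BN, ours needs $O(s\log^5(Ms))$. If some black-box Markov chain method mixes from every start within a fixed budget of $t$ sweeps, the same bound holds with $s=t+1/\theta_{\min}$, where $\theta_{\min}$ is the smallest table entry. The constants are absolute, and the sampler is told neither the competitor nor $s$.

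Both results have versions for sampling the runs of loop-free probabilistic programs. For such programs, we show that the first result fails without interruptibility.

## 1 Introduction

*Expected sampling times.* Batz, Kaminski, Katoen and Matheja [4] translate a BN with evidence into a loop that redraws all nodes until the evidence is met. They compute the expected runtime of this loop exactly, and find benchmark networks on which it exceeds $10^{18}$. They present their analysis as a first step towards a formal comparison of sampling methods. Such a number shows that one method is slow. It leaves open whether another method would be fast on the same network, and how to find that method.

*Black-box sampling.* To compare all methods, we must say what a sampling method is. An algorithm that reads the tables can perform exact inference and need not draw from them at all. Rejection sampling only draws from them, and it is correct whatever probabilities they contain. We take this property as the definition. It is also the only access available when the rows are simulators. We count *sweeps*: a sweep is one draw from every row, which suffices for one iteration of rejection sampling.

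*Interruptibility.* In rejection sampling, the number of iterations is independent of the output. An impatient user can therefore abort without introducing bias. Following Fill [7], samplers with this property are called *interruptible*. They include every exact sampler that repeats a trial of fixed cost until it accepts, however elaborate the trial is.

*How long must a Bayesian network be sampled?* Our question is the following.

> Is there one exact sampler that, on each individual network, is almost as fast as the best method tailored to that network?

Consider two networks in which every row is a fair coin and $n$ nodes are observed. In the first, each observed node has its own hidden parent. In the second, all observed nodes share one hidden parent. Rejection sampling needs $2^n$ sweeps on both. Yet $O(\log n)$ sweeps suffice for the first, while the second requires about $n$ (Example 3).

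In general, when the table entries are bounded away from zero, the optimum for a network with $n$ nodes is at most about $n$ sweeps. A useful optimality guarantee therefore cannot afford to lose a factor of $n$.

*Our approach.* We keep the draws that rejection sampling would discard. A *recycling step* pools the current sample with fresh sweeps and assembles a new valid sample from the pool. We show that the existence of a fast competitor forces a hypercontractive inequality for this step. Informally, a small pool *hides* a posterior sample that is mixed into it.

This implies that recycling forgets its starting point on average over the draws. A sampler cannot check that, because the average depends on the unknown tables. We therefore let each step use only a random twelfth of its draws. We prove that the chain then forgets every starting point even *conditionally on all the draws*. This conditional statement can be checked, and Fill's acceptance rule turns it into an exact sample.

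*Contributions.* All results concern loop-free programs with finitely many finite, positive black-box sources. The task is to sample a complete run, which for a BN is an assignment to all nodes.

- We give an interruptible exact sampler that matches every interruptible exact sampler on every instance. The loss is a factor polylogarithmic in the program size and the competitor's cost (Theorem 1).
- The same sampler matches every fixed-budget Markov chain method that mixes from all starts. Here the loss is such a factor together with an additive term, which for BNs is $1/\theta_{\min}$ (Theorem 2).
- We give programs on which every exact sampler loses a polynomial factor, on some instance, to a non-interruptible one (Theorem 3).

These results count sweeps. Our acceptance test may take exponential time, and the constants are large.

*Outline.* Section 2 covers related work, and Section 3 gives the model and the theorems. Section 4 defines the sampler. Section 5 derives a proof rule for its cost, which Section 6 applies to the two kinds of competitors. Section 7 treats consequences and limits. Three technical lemmas are proved in the appendix.

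## 2 Related Work

*Bernoulli factories.* Exact simulation from sources with unknown probabilities is the Bernoulli factory problem [10]. Mossel and Peres [15] treat rational targets through polynomials with nonnegative coefficients, a viewpoint we use in Section 6.1. Morina et al. [13] sample rational targets by coupling from the past. Their general cost bound is exponential in the degree.

Polynomial bounds are known for sampling with prescribed marginals [17] and for paths with unknown weights [5]. For powers of a distribution, [18] gives a sampler that is optimal on every input up to a factor depending on the power. We know of no earlier published guarantee that holds for all networks and instances and loses only a polylogarithm of the network size.

*Pools of draws.* The recycling step is a version of Neal's embedded hidden Markov model update [16], and is related to particle MCMC [3]. The closest exact method is ensemble rejection sampling [6], which is interruptible. Its guarantee for state-space models uses a number of draws per time step that is linear in the length of the model. It is not compared with the best possible sampler.

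*Perfect sampling.* Our acceptance rule is Fill's [7,8], applied to transition matrices that depend on the draws. Göbel et al. [9] convert rapid mixing into perfect sampling, provided the output distribution of the chain can be computed. Lee et al. [11] need only simulate the chain, but require a known regeneration bound. Neither is available in our setting.

*Information inequalities.* The link between hypercontractivity and contraction of relative entropy is due to Ahlswede and Gács [2]. The chain-rule computation in Section 5.2 resembles converse proofs for common randomness [1]. In Section 6.2 we combine reverse hypercontractivity [14] with a dominating operator, following an idea of Liu, van Handel and Verdú [12]. We prove the versions that we need.

## 3 Black-Box Programs and Their Samplers

### 3.1 Programs

There are $R$ *sources*. Source $r$ returns independent draws from an unknown distribution $\theta_r$ on a finite set $\mathsf{Vals}$ with at least two elements. A pair $e=(r,a)$ of a source and a value is an *entry*. An *instance* is a vector $\theta=(\theta_e)$ of such distributions whose least entry $\theta_{\min}$ is positive.

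A *histogram* $h$ assigns a count $h_e\in\mathbb N$ to each entry. It has *height* $t$ if the counts of every source sum to $t$. We write $\theta^h=\prod_e\theta_e^{h_e}$ and $h!=\prod_e h_e!$. The histogram $\xi$ of $t$ sweeps has height $t$ and law
$$P_t(\xi)=(t!)^R\,\theta^\xi/\xi!\,.$$
We set $P_t=0$ on vectors with a negative count. Given $\xi$, the order of the draws has a law that does not depend on $\theta$.

**Definition 1 (Programs).** A *program* is a loop-free probabilistic program with a fixed initial state. It may draw from the sources, make finite random choices with explicit rational probabilities, and observe Boolean conditions. A *run* $\rho$ lists the outcomes of its random statements. It has probability $w(\rho)\theta^{h(\rho)}$, where $w(\rho)>0$ is known and $h(\rho)$ counts its draws. The *posterior* is the law of the run conditioned on being *valid*, that is, on passing all observations.

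The *size* $M$ is any common upper bound on the number of entries, the number of draws in a run, and all values $\log_2(1/w(\rho))$.

Draws that are common to all valid runs cancel from the posterior. Let $h^\circ(\rho)$ be $h(\rho)$ minus the entrywise minimum of $h$ over valid runs. The *depth* of the program is
$$d=\max_{\rho\text{ valid}}\ \max_r\ \sum_a h^\circ_{r,a}(\rho).$$
We assume that a valid run exists and that $d\ge1$. If $d=0$, the posterior does not depend on $\theta$.

*Example 1.* A BN with evidence is a program with one source per table row. It visits the nodes in topological order, draws each from the row selected by its parents, and observes the evidence. Runs are assignments to the nodes, and $d=1$. We can take $M$ to be the number of table entries. △

### 3.2 Samplers and Kernels

All algorithms know the program but not $\theta$. They have free internal randomness and read sweeps one at a time. An algorithm that calls sources individually is covered by charging it the largest number of calls to any one source.

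**Definition 2 (Samplers).** A sampler $\mathcal A$ is *exact* if, on every instance, it stops almost surely and returns a run with the posterior law. Let $T$ be the number of sweeps it reads, and let $\mathrm{EST}_{\mathcal A}(\theta)=\mathbb E_\theta T$. An exact sampler is *interruptible* if, on every instance, $T$ is independent of the output.

**Definition 3 (Kernels).** A *kernel with budget $t$* maps a valid run to a random valid run, reads at most $t$ sweeps, and preserves the posterior on every instance. It *mixes at $\theta$* if, on that instance and from every input, its output is within total variation distance $1/4$ of the posterior.

A kernel may consist of many steps of a Markov chain, and it need not be reversible. Competitors must be *correct* on all instances, but they may be tuned to be *fast* on just one.

### 3.3 Main Results

Let $\mathcal U$ be the sampler defined in Section 4. Below, $C$ is an absolute constant.

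**Theorem 1 (Interruptible Competitors).** For every program, $\mathcal U$ is an interruptible exact sampler. If $\theta$ is an instance and some interruptible exact sampler $\mathcal A$ has $\mathrm{EST}_{\mathcal A}(\theta)\le s$, then
$$\mathrm{EST}_{\mathcal U}(\theta)\le C\,s\log^5(Ms).$$

**Theorem 2 (Markov Chain Competitors).** If some kernel with budget $t$ mixes at $\theta$, then the same bound holds with $s=t+d/\theta_{\min}$.

**Theorem 3 (Interruptibility Is Needed).** For every $m\ge1$ there is a program with one source and size polynomial in $m$ that has the following property. For every exact sampler $\mathcal A$, there are an instance $\theta$ and an exact sampler $\mathcal B$ with
$$\mathrm{EST}_{\mathcal B}(\theta)\le2\qquad\text{and}\qquad\mathrm{EST}_{\mathcal A}(\theta)\ge0.03\sqrt m .$$

### 3.4 A Normal Form

Draw $\rho$ from the posterior, and pad $h^\circ(\rho)$ with fresh draws to a histogram $x$ of height $d$. Then $x$ ranges over a finite set $\mathcal X$ and has law
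$$\pi(x)=w(x)\,\theta^x/Z(\theta),$$
where the weights $w(x)>0$ are known and $Z(\theta)$ normalizes. We use three facts.

- **(N1)** The conditional law of $\rho$ given $x$ does not depend on $\theta$. So we can pass from $x$ to $\rho$ at no cost, and from $\rho$ to $x$ with $d$ sweeps.
- **(N2)** For every entry $e$, some $x\in\mathcal X$ has $x_e=0$. Indeed, take a run with $h^\circ_e=0$ and pad it with other values.
- **(N3)** If $\theta_{\min}\ge2^{-\ell}$ with $\ell\ge1$, then $\pi(x)\ge2^{-M-\ell M-\ell Rd}\ge2^{-2\ell M^2}$ for all $x\in\mathcal X$.

By (N1), it suffices to sample from $\pi$. The next lemma shows that padding at most doubles the cost of an interruptible sampler.

**Lemma 1.** Every interruptible exact sampler reads at least $d$ sweeps almost surely.

*Proof.* By a degree argument; see Appendix A.1. ∎

## 4 The Recycling Sampler

### 4.1 Recycling Steps

Let $X\sim\pi$ and $\xi\sim P_t$ be independent. The *pool* $S=X+\xi$ has the convolution $\pi*P_t$ as its law. For $x\le S$ we have
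$$\pi(x)P_t(S-x)=\frac{(t!)^R\,\theta^S}{Z(\theta)}\cdot\frac{w(x)}{(S-x)!}\,.\tag{1}$$
Hence the conditional law of $X$ given $S$ is
$$\pi_S(x)\ \propto\ [x\le S]\cdot w(x)/(S-x)!\,,$$
which does not depend on $\theta$. A *recycling step* from $x$ draws $\xi$ and moves to a sample from $\pi_{x+\xi}$. It preserves $\pi$.

We implement this step with a deliberate surplus. First draw a *batch* $G\sim P_{12t}$. Then form $\xi$ by keeping a uniformly random subset of $t$ draws from each source. Given $G$, the step has the transition matrix
$$K_G(x,x')=\mathbb E\big[\pi_{x+\xi}(x')\mid G\big],$$
which the algorithm can compute. For a sequence $\mathbf G=(G_1,\dots,G_j)$ of batches, we write $K_{\mathbf G}=K_{G_1}\cdots K_{G_j}$.

**Lemma 2 (Reversal).** If $G+x=G'+x'$, then
$$\pi(x)P_{12t}(G)K_G(x,x')=\pi(x')P_{12t}(G')K_{G'}(x',x).$$

*Proof.* The histograms $\xi$ and $G-\xi$ are independent, with laws $P_t$ and $P_{11t}$. So the left side equals
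$$\sum_S(\pi*P_t)(S)\,\pi_S(x)\,\pi_S(x')\,P_{11t}(G+x-S),$$
and so does the right side. ∎

### 4.2 An Exact Trial

Fix some $x^*\in\mathcal X$. The procedure $\mathsf{Trial}(t,k)$ reads $48kt$ sweeps.

1. Take $2k$ steps from $x^*$, and call the result $z$.
2. Set $x_0=z$. For $i=1,\dots,2k$, draw a fresh batch $G_i$, sample $x_i\sim K_{G_i}(x_{i-1},\cdot)$, and record $G_i'=G_i+x_{i-1}-x_i$.
3. Set $\mathbf H=(G'_{2k},\dots,G'_1)$. Accept $x_{2k}$ with probability
$$\min_{y\in\mathcal X}K_{\mathbf H}(y,z)\,\big/\,K_{\mathbf H}(x_{2k},z).$$

For a sequence $\mathbf G$ of $2k$ independent batches, define
$$\beta(z)=\mathbb E\min_yK_{\mathbf G}(y,z),\qquad\omega=\sum_z\beta(z).$$
We call $\omega$ the *overlap*. The minimum is inside the expectation, so the starting point may depend on all the batches.

**Lemma 3 (Soundness).** On every instance there is an $a\ge\omega^2$ such that, for each $x$, the trial accepts and returns $x$ with probability $a\,\pi(x)$.

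*Proof.* Apply Lemma 2 to each step in item 2, and sum over the intermediate states with $\mathbf H$ fixed. This gives
$$\Pr(x_{2k}=x,\ \mathbf H\mid z)=\frac{\pi(x)}{\pi(z)}\,P_{12t}^{\otimes2k}(\mathbf H)\,K_{\mathbf H}(x,z).$$
In particular, the denominator in item 3 is almost surely positive. Multiply by the acceptance probability and sum over $\mathbf H$. Given $z$, the trial thus accepts $x$ with probability $\pi(x)\beta(z)/\pi(z)$.

Item 1 produces $z$ with probability $\mathbb EK_{\mathbf G}(x^*,z)\ge\beta(z)$. By Cauchy–Schwarz, $a\ge\sum_z\beta(z)^2/\pi(z)\ge\omega^2$. ∎

**The sampler $\mathcal U$.** For $N=1,2,4,\dots$, set
$$\ell=\lceil\log_2(100NM)\rceil,\qquad k=40000\,\ell^4,\qquad t=\lfloor N/(48k)\rfloor.\tag{2}$$
If $t\ge1$, run $\mathsf{Trial}(t,k)$. Stop at the first acceptance, and convert the result to a run using (N1).

## 5 A Proof Rule for the Overlap

In this section and in Sections 6.1 and 6.2, $\ell\ge8$ is an integer with $M\le2^\ell$, and the instance satisfies $\theta_{\min}\ge2^{-\ell}$. We put
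$$\eta=\frac2{3\ell},\qquad\gamma=\frac1{720\,\ell^2},\qquad p=\frac2{1-2\gamma},\qquad\varepsilon=2^{-30\ell},\qquad k=40000\,\ell^4.$$
Relative entropy $\mathrm{KL}$ and mutual information $I$ use natural logarithms. We use their chain rules, data processing, and the variational inequality
$$\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\varphi.\tag{3}$$
Equality holds in (3) when $\mu\propto\nu e^\varphi$.

### 5.1 Hiding

**Lemma 4 (Subsampling).** Let $\xi\sim P_t$, and let $G=\xi+\xi''$ with an independent $\xi''\sim P_{11t}$. For nonnegative functions $\varphi$ and $f$:

(a) $\|\mathbb E[\varphi(\xi)\mid G]\|_{3b}\le\|\varphi(\xi)\|_b$ for all $b\ge\ell$;

(b) $\|\mathbb E[f(G)\mid\xi]\|_{2/(1-\eta)}\le\|f(G)\|_2$.

*Proof.* By tensorizing an inequality for a single draw; see Appendix A.2. ∎

**Lemma 5 (From Norms to Entropy).** Let $J$ be a Markov operator between finite probability spaces. Suppose that $m\|Jf\|_{L^q(\nu)}\le\|f\|_{L^2(\nu')}$ for all $f\ge0$, where $m,q>0$. Then for every law $\mu\ll\nu$,
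$$\mathrm{KL}(\mu J\,\|\,\nu')\le\tfrac2q\,\mathrm{KL}(\mu\|\nu)+2\log\tfrac1m .$$

*Proof.* The hypothesis implies $\mu J\ll\nu'$. Take $f=(\mu J/\nu')^{1/2}$, which has norm $1$ in $L^2(\nu')$. By Jensen's inequality and (3),
$$\tfrac12\mathrm{KL}(\mu J\|\nu')=\mathbb E_\mu J\log f\le\mathbb E_\mu\log Jf\le\tfrac1q\mathrm{KL}(\mu\|\nu)+\log\|Jf\|_{L^q(\nu)}.\qquad∎$$

Lemmas 4(b) and 5 give, for every law $\mu$ on histograms of height $t$,
$$\mathrm{KL}(\mu*P_{11t}\,\|\,P_{12t})\le(1-\eta)\,\mathrm{KL}(\mu\|P_t).\tag{4}$$

**Definition 4 (Hiding).** We say that $t$ sweeps *hide* $\pi$ if there is a function $\alpha$ with values in $[0,1]$ and $\mathbb E\alpha(\xi)\ge1-\varepsilon$, where $\xi\sim P_t$, such that the operator
$$Df(x)=\mathbb E[\alpha(\xi)f(x+\xi)]$$
satisfies $\|Df\|_{L^p(\pi)}\le\|f\|_{L^2(\pi*P_t)}$ for all $f\ge0$.

The function $\alpha$ discards rare bad pools. It may depend on $\theta$, but not on $x$. If $t$ sweeps hide $\pi$, so does any larger number. To see this, average $f$ over the extra sweeps, and replace $\alpha$ by its conditional expectation given the larger histogram.

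### 5.2 Hiding Implies Overlap

**Theorem 4 (Proof Rule).** If $t$ sweeps hide $\pi$, then $\mathsf{Trial}(t,k)$ has overlap $\omega\ge0.95$.

*Proof.* We show that the last $k$ batches erase a typical starting point. We then show that the first $k$ batches make every starting point typical.

*Step 1: Typical starting points.* Let $S=X+\xi$ as in (1), and let $V$ be conditionally independent of $\xi$ given $X$. We claim that
$$I(V;S)\le(1-\gamma)\,I(V;X)+2\varepsilon.\tag{5}$$
Toss a coin with success probability $\alpha(\xi)$, and put $m=\mathbb E\alpha(\xi)$. The coin is independent of $(V,X)$, so conditioning on it can only increase $I(V;S)$.

On failure, the information is at most $I(V;X)$. On success, apply Lemma 5 with $J=D/m$ to the conditional laws of $X$ given $V$. This bounds the information by $(1-2\gamma)I(V;X)+2\log(1/m)$. Since $m\ge\frac12$ and $m\log(1/m)\le\varepsilon$, we obtain (5).

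Now run $k$ steps from $X_0\sim\pi$, with batches $G_i$, subsamples $\xi_i$, pools $S_i=X_{i-1}+\xi_i$ and states $X_i$. Put
$$V_i=(X_k,G_{i+1},\dots,G_k),\qquad c_i=I(X_i;V_i).$$
The pair $(X_i,S_i)$ has the law of $(X,S)$, and $X_{i-1}\to S_i\to X_i\to V_i$ is a Markov chain. By (5),
$$I(V_i;X_{i-1})\le(1-\gamma)c_i+2\varepsilon.\tag{6}$$

Next, the pair $(\xi_i,G_i)$ is independent of $X_{i-1}$. Given $X_{i-1}$, the variable $V_i$ depends on $G_i$ only through $\xi_i$. Hence (4) gives
$$I(X_{i-1};G_i\mid V_i)\le I(X_{i-1},V_i;G_i)=I(V_i;G_i\mid X_{i-1})\le(1-\eta)\,I(V_i;\xi_i\mid X_{i-1}).$$
Also $I(V_i;X_{i-1},\xi_i)\le c_i$ by data processing. Together with (6), we get
$$\begin{aligned}
c_{i-1}&=I(X_{i-1};V_i)+I(X_{i-1};G_i\mid V_i)\\
&\le\eta\,I(V_i;X_{i-1})+(1-\eta)\,I(V_i;X_{i-1},\xi_i)\\
&\le(1-\eta\gamma)\,c_i+2\eta\varepsilon .
\end{aligned}$$
By (N3), $c_k\le2\ell M^2\le2^{3\ell}$. Since $\eta\gamma k\ge37\ell$,
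$$c_0\le2^{3\ell}e^{-37\ell}+2\varepsilon/\gamma\le2^{-24\ell}.$$

Write $V=V_0=(z,\mathbf G)$. The density of $X_0$ given $V$, relative to $\pi$, is
$$f_V(x)=K_{\mathbf G}(x,z)\big/(\pi K_{\mathbf G})(z).$$
Its deficit $g_V=(1-f_V)_+$ takes values in $[0,1]$, and $\mathbb E_\pi g_V$ is the total variation distance between $f_V\pi$ and $\pi$. By the inequalities of Pinsker and Jensen,
$$\mathbb E\,\|g_V\|_{L^{2\ell}(\pi)}\le c_0^{1/(4\ell)}\le\tfrac1{64}.\tag{7}$$

*Step 2: All starting points.* For $f\ge0$ on $\mathcal X$, put $Uf(S)=\mathbb E_{\pi_S}f$ and
$$K'_Gf(x)=\mathbb E[\alpha(\xi)\,Uf(x+\xi)\mid G].$$
Let $b\ge\ell$. Since $p\le3$ and $\alpha^b\le\alpha$, Lemma 4(a) gives, for each $x$,
$$\mathbb E\big[(K'_Gf(x))^{pb}\big]\le\big(D[(Uf)^b](x)\big)^p.$$
Average over $x\sim\pi$. By hiding and Jensen's inequality, the result is at most
$$\|(Uf)^b\|_{L^2(\pi*P_t)}^p\le(\mathbb E_\pi f^{2b})^{p/2}.$$
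Therefore
$$\mathbb E\,\|K'_Gf\|_{L^{pb}(\pi)}\le\|f\|_{L^{2b}(\pi)}.$$

Each independent batch thus multiplies the exponent by $p/2\ge e^{2\gamma}$. Start at exponent $2\ell$, and use a sequence $\mathbf F$ of $k$ batches. The final exponent exceeds $2\ell M^2$. By (N3), the maximum of a nonnegative function is at most twice its norm at that exponent. Hence
$$\mathbb E\max_yK'_{\mathbf F}f(y)\le2\,\|f\|_{L^{2\ell}(\pi)}.\tag{8}$$

The matrix $K_{\mathbf F}-K'_{\mathbf F}$ is nonnegative. Because $\alpha$ does not depend on the state, all its rows have the same sum, namely $1-\prod_i\mathbb E[\alpha(\xi_i)\mid F_i]$. This sum has expectation at most $k\varepsilon\le0.01$.

*Step 3: Combination.* Take $\mathbf F$ independent of $V$. Whenever $(\pi K_{\mathbf G})(z)>0$,
$$(K_{\mathbf F}K_{\mathbf G})(y,z)=(\pi K_{\mathbf G})(z)\cdot K_{\mathbf F}f_V(y)\ge(\pi K_{\mathbf G})(z)\,\big(1-K_{\mathbf F}g_V(y)\big).$$
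Minimize over $y$, sum over $z$, and take expectations. By (7) and (8),
$$\omega\ge1-\mathbb E\max_yK_{\mathbf F}g_V(y)\ge1-0.01-\tfrac2{64}\ge0.95.\qquad∎$$

## 6 From Fast Competitors to Hiding

We repeatedly use one fact. The monomials $\theta^h$ of a fixed height are linearly independent as functions of the instance. Indeed, by homogeneity in each source, a linear relation among them extends to all positive vectors $\theta$.

### 6.1 Interruptible Samplers

An interruptible sampler splits its draws into a posterior sample and an *independent* remainder. We can then exchange that sample for the one to be hidden.

**Proposition 1.** Suppose that an interruptible exact sampler stops within $\tau\in\mathbb N$ sweeps with probability at least $1/2$ at $\theta$. Then $12(30\ell\tau+d)$ sweeps hide $\pi$.

*Proof.* Make $30\ell$ independent attempts, each cut off after $\tau$ sweeps, and pad the first output. This uses $u=30\ell\tau+d$ sweeps. By interruptibility, on every instance the result has law $\pi$ conditionally on success. At $\theta$, success has probability at least $1-\varepsilon$.

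Let $A(x\mid\xi)$ be the probability of returning $x$, given the histogram $\xi$ of the $u$ sweeps. It does not depend on the instance. So
$$A_x=\sum_\xi A(x\mid\xi)\,P_u(\xi)$$
is a polynomial in the instance with nonnegative coefficients. For all $x,y\in\mathcal X$ we have the polynomial identity
$$w(y)\,\theta^yA_x=w(x)\,\theta^xA_y.$$
For each entry $e$, choose $y$ with $y_e=0$ by (N2). The identity shows that $\theta_e^{x_e}$ divides $A_x$. Hence $A_x=w(x)\theta^xQ$ for a single polynomial $Q=\sum_vQ_v\theta^v$ with nonnegative coefficients.

Define a measure by $W(v)=Z(\theta)Q_v\theta^v$. Comparing coefficients gives $\pi(x)W(\xi-x)=A(x\mid\xi)P_u(\xi)$. Summing over $x$,
$$\pi*W\le P_u,\tag{9}$$
and the mass of $W$ lies in $[1-\varepsilon,1]$.

Let $t=12u$, and define $\alpha$ by $\alpha P_t=\pi*W*P_{11u}$. By (9), $0\le\alpha\le1$, and $\mathbb E\alpha\ge1-\varepsilon$. Given $f\ge0$, put
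$$f_1(G)=\sum_{x'}\pi(x')f(x'+G),\qquad f_2(h)=\sum_{\xi''}P_{11u}(\xi'')f_1(h+\xi'').$$
Then $Df(x)=\sum_vW(v)f_2(x+v)$. Consequently
$$\|Df\|_{L^p(\pi)}\le\|f_2\|_{L^p(P_u)}\le\|f_1\|_{L^2(P_t)}\le\|f\|_{L^2(\pi*P_t)}.$$
The first inequality uses Jensen's inequality and (9). The second is Lemma 4(b), since $2\gamma\le\eta$. The third is Jensen's inequality again. ∎

### 6.2 Markov Chains

A kernel that is correct on every instance can only rearrange the draws it is given.

**Lemma 6 (Conservation).** Consider an algorithm that maps $\mathcal X$ to $\mathcal X$, reads $u$ sweeps with histogram $\xi$, and preserves $\pi$ on every instance. Run it on $X\sim\pi$, and let $X'$ be its output. Then $(X',\,X+\xi-X')$ has law $\pi\otimes P_u$.

*Proof.* Let $S=X+\xi$. The conditional law of $X'$ given $S$ does not depend on the instance. By invariance, on every instance,
$$\sum_S(\pi*P_u)(S)\,\big(\Pr(X'=x\mid S)-\pi_S(x)\big)=0.$$
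By (1), $(\pi*P_u)(S)$ is a constant multiple of $\theta^S/Z(\theta)$. Linear independence shows that each term vanishes. So $(X',S)$ has the law of $(X,S)$. ∎

A kernel may fail on a set of pools that depends on its input, which Definition 4 does not allow. The next lemma removes this obstacle when every entry occurs in the pool. Call a histogram *rich* if all its counts are at least $d$.

**Lemma 7 (Reverse Smoothing).** Assume $(2u+d)M\le2^\ell$, and put $b=240\ell$. Let $X\sim\pi$, $\xi\sim P_u$ and $G\sim P_{2u}$ be independent. Let $f\ge0$ be a nonzero function supported on rich histograms of height $2u+d$. Then there is a function $\tilde f>0$ on histograms of height $u+d$ such that:

(a) $\exp\mathbb E\log\tilde f(x+\xi)\ge\big(\mathbb Ef(x+G)^{1/b}\big)^b$ for every $x\in\mathcal X$;

(b) $\mathbb E\tilde f(X+\xi)\le\exp(2^{-32\ell})\,\mathbb Ef(X+G)$.

*Proof.* See Appendix A.3. ∎

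**Proposition 2.** Suppose that a kernel with budget $t_0$ mixes at $\theta$. Let $s=t_0+d/\theta_{\min}$, and assume $2000\ell sM\le2^\ell$. Then $840\ell\lceil s\rceil$ sweeps hide $\pi$.

*Proof.* By (N1), the kernel induces one on $\mathcal X$ with budget $t_0+d\le\lceil s\rceil$. Iterate it $35\ell$ times, using $u_0=35\ell\lceil s\rceil$ sweeps. From every start, the output law $\nu$ is then within total variation distance $2^{-35\ell}$ of $\pi$.

Wherever $\nu\ge\pi$, we have $\nu\log(\nu/\pi)\le(\nu-\pi)(1+\log(1/\pi))$. So (N3) yields
$$\mathrm{KL}(\nu\|\pi)\le2^{-35\ell}(1+2\ell M^2)\le2^{-32\ell}.$$

*Entropy contraction.* Run the iterated kernel from an arbitrary law $\mu$. Write $X$ for its input, $X'$ for its output, and $\xi'=X+\xi-X'$. By Lemma 6 and data processing, the pair $(X',\xi')$ has relative entropy at most $\mathrm{KL}(\mu\|\pi)$ with respect to $\pi\otimes P_{u_0}$.

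Add an independent $\xi''\sim P_{11u_0}$, and note that $X+\xi+\xi''=X'+(\xi'+\xi'')$. Use the chain rule, and apply (4) to the law of $\xi'$ given $X'$. With $u=12u_0$, we obtain
$$\mathrm{KL}(\mu*P_u\,\|\,\pi*P_u)\le(1-\eta)\,\mathrm{KL}(\mu\|\pi)+2^{-32\ell}.\tag{10}$$

*From entropy to norms.* Now let $\xi\sim P_u$, $G\sim P_{2u}$ and $b=240\ell$. Define
$$D_0g(x)=\mathbb E\big[[G\text{ rich}]\cdot g(x+G)\big].$$
Given $g\ge0$, let $f$ equal $g^b$ on rich histograms and $0$ elsewhere. If $f=0$, then $D_0g=0$. Otherwise, take $\tilde f$ from Lemma 7 and put $\varphi(x)=\mathbb E\log\tilde f(x+\xi)$. By (3) and (10), every law $\mu$ satisfies
$$\mathbb E_\mu\varphi-(1-\eta)\,\mathrm{KL}(\mu\|\pi)\le2^{-32\ell}+\log\mathbb E_{\pi*P_u}\tilde f.$$
The maximum of the left side over $\mu$ is $\log\|e^\varphi\|_{L^{1/(1-\eta)}(\pi)}$. Lemma 7(a) gives $e^\varphi\ge(D_0g)^b$. Together with Lemma 7(b),
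$$\|D_0g\|_{L^{b/(1-\eta)}(\pi)}\le(1+\varepsilon/2)\,\|g\|_{L^b(\pi*P_{2u})}.$$

The operator $D_0$ is also a contraction from $L^1$ to $L^1$. Apply the Riesz–Thorin theorem with the weight $\sigma\in[\frac12,1]$ defined by $1-\sigma+\sigma/b=\frac12$. Then $D_0$ maps $L^2$ to $L^q$ with norm at most $1+\varepsilon/2$, where
$$\tfrac1q=\tfrac12-\tfrac{\sigma\eta}b\le\tfrac12-\gamma.$$

Finally, $2u=840\ell\lceil s\rceil$, so every count of $G$ has mean at least $840\ell d$. By Chernoff's bound, $G$ is rich except with probability at most $Me^{-105\ell}\le\varepsilon/2$. Thus $\alpha(G)=[G\text{ rich}]/(1+\varepsilon/2)$ satisfies Definition 4. ∎

### 6.3 Proofs of Theorems 1 and 2

In both theorems we have $s\ge d\ge1$; for Theorem 1 this is Lemma 1. Put $N_0=C_0\,s\log^5(Ms)$ for a sufficiently large absolute constant $C_0$. For every $N\ge N_0$, the parameters in (2) satisfy $t\ge2000\ell s$. In particular, $2000\ell sM\le NM\le2^\ell$. We claim that each such stage accepts with probability at least $0.89$.

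For Theorem 2, we have $\theta_{\min}\ge1/s\ge2^{-\ell}$. By Proposition 2, $t$ sweeps hide $\pi$. Theorem 4 and Lemma 3 give an acceptance probability of at least $0.95^2>0.9$.

For Theorem 1, the entries of $\theta$ may be arbitrarily small. We therefore analyze the instance
$$\tilde\theta_e=(1-|\mathsf{Vals}|\,2^{-\ell})\,\theta_e+2^{-\ell}.$$
The first $N$ sweeps under $\theta$ and under $\tilde\theta$ can be coupled to agree except with probability $NM2^{-\ell}\le0.01$. By Markov's inequality, $\mathcal A$ stops within $\tau=\lceil4s\rceil$ sweeps with probability at least $3/4$ at $\theta$. It hence does so with probability at least $1/2$ at $\tilde\theta$.

Since $12(30\ell\tau+d)\le2000\ell s$, Proposition 1 shows that $t$ sweeps hide the posterior at $\tilde\theta$. The trial thus accepts with probability above $0.9$ at $\tilde\theta$. By the coupling, it accepts with probability at least $0.89$ at $\theta$. This proves the claim.

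Stage $N$ reads at most $N$ sweeps, and $N$ doubles from one stage to the next. The expected cost is therefore
$$O\Big(N_0\sum_{j\ge0}(2\cdot0.11)^j\Big)=O(N_0).$$

It remains to check that $\mathcal U$ is exact and interruptible. Plain rejection sampling, charged $M$ sweeps per attempt, is interruptible and has finite expected cost on every instance. By the bound just proved, $\mathcal U$ stops almost surely on every instance. By Lemma 3, its output has the posterior law conditionally on the accepting stage, and that stage determines $T$. ∎

## 7 Consequences and Limits

### 7.1 Bayesian Networks

For a BN and an instance, let $S_{\rm int}$ be the infimum of the expected cost over interruptible exact samplers. Let $S_{\rm mc}$ be the least budget of a kernel that mixes at that instance.

**Corollary 1.** For every BN with evidence and all table entries at least $\delta$, and with $s=S_{\rm mc}+1/\delta$,
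$$\tfrac14S_{\rm mc}\le S_{\rm int}\le\mathrm{EST}_{\mathcal U}\le C\,s\log^5(Ms).$$

*Proof.* Only the first inequality remains to be shown. Take an interruptible sampler of expected cost $c$. Run it for $\lfloor4c\rfloor$ sweeps, and keep the old state if it has not finished. This is a kernel by interruptibility, and it mixes by Markov's inequality. ∎

For constant $\delta$, approximate sampling by Markov chains and interruptible exact sampling thus cost the same on each instance, up to polylogarithmic factors.

*Example 2 (Single-site updates).* To update an unobserved node, propose a uniformly random value. Draw once from each row that the node and its children use under the proposed assignment. Accept if all draws agree with that assignment. This update satisfies detailed balance on every instance.

If in-degrees are at most $\Delta$, one pass over the nodes has budget $\Delta+1$. So whenever $\tau$ passes mix, Theorem 2 applies with $s=(\Delta+1)\tau+1/\delta$. The sampler $\mathcal U$ does not need to know $\tau$. △

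*Example 3 (The range of optimal costs).* Consider any BN with $n$ nodes and entries at least $\delta$. A recycling step chooses a valid assignment $\rho$ with weight $(S/(t+1))^{h^\circ(\rho)}$.

For some $t=O((n+\log M)/\delta)$, every count of $\xi$ is at least $50n$ with probability $0.99$. The starting point then changes each weight by a factor of at most $e^{0.02}$, so one step mixes. Theorem 2 applies with $s=O((n+\log M)/\delta)$, however unlikely the evidence is.

For the first network of Section 1, run rejection sampling separately on each parent and its child. The cost is the maximum of $n$ geometric variables. It is independent of the output and has mean $O(\log n)$.

For the second network, suppose that all children are observed to be $1$. Change their probability of being $1$, given parent value $0$, to $\frac12+\frac1n$. The posterior probability of parent value $1$ drops from $1/2$ to at most $1/4$.

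The relative entropy between the two instances is $O(1/n)$ per sweep. For a small constant $c$, the first $cn$ sweeps therefore differ by at most $1/8$ in total variation. Hence every exact sampler has $\Pr(T>cn)\ge1/8$ on the fair instance. △

*Remark 1.* For a BN, a recycling step amounts to posterior sampling on the same graph with explicit empirical tables. This takes polynomial time on polytrees. Without the acceptance test, $2k$ steps already come within total variation distance $1-\omega$ of $\pi$, because their law and $\pi$ both dominate $\beta$. We do not know how to perform the acceptance test efficiently.

### 7.2 Proof of Theorem 3

Let the single source have $100m^2$ values. With probability $2/3$, the program stops at once; call this the *short* run. Otherwise it draws $2m$ values and observes that they are distinct. A valid long run $\rho$ has posterior weight $\theta^{h(\rho)}/2$ relative to the short run. So the short run has posterior probability $1/(1+F/2)$, where $F$ is the probability that $2m$ draws are distinct.

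For a set $A$ of $m$ values, define an instance $\theta^A$ as follows. With probability $1-1/(100m)$, a draw is uniform on $A$. Otherwise it is uniform on all values.

*A sampler tailored to $A$.* Let $\mathcal B_A$ repeat the following until it returns.

1. With probability $1/2$, return the short run.
2. Draw one value. If it lies in $A$, restart.
3. Draw $2m-1$ more values. If the $2m$ values are not distinct, restart.
4. Let $j\ge m$ be the number of values outside $A$. With probability $m/j$, return the values in uniformly random order. Otherwise restart.

On any instance, one iteration returns a given valid long run $\rho$ with probability
$$\tfrac12\cdot\theta^{h(\rho)}\cdot\tfrac j{2m}\cdot\tfrac mj=\tfrac14\,\theta^{h(\rho)}.$$
It returns the short run with probability $1/2$, so $\mathcal B_A$ is exact. At $\theta^A$, an iteration uses at most $\frac12(1+0.02)$ draws in expectation, and there are at most two iterations in expectation. Thus $\mathrm{EST}_{\mathcal B_A}(\theta^A)\le2$.

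*No sampler is fast for all $A$.* Let $n_0=\lfloor\sqrt m/10\rfloor$. Compare the uniform instance with $\theta^A$ for a uniformly random $A$. In both cases, the first $n_0$ draws are distinct with probability at least $0.995$. Given that they are distinct, they are uniformly distributed, by symmetry. Their two laws therefore differ by at most $0.01$ in total variation.

At the uniform instance, $F\ge0.98$, so an exact sampler returns the short run with probability below $0.68$. At $\theta^A$, $F\le0.02$, so it does so with probability at least $0.99$. On average over $A$, it follows that
$$\Pr\nolimits_{\theta^A}(T>n_0)\ge0.99-0.68-0.01=0.3.$$
For some $A$, the expected cost is thus at least $0.3(n_0+1)\ge0.03\sqrt m$. ∎

## 8 Conclusion

When cost is measured in sweeps, one sampler is within a polylogarithmic factor of every interruptible exact sampler on every positive instance of every loop-free program. For BNs whose entries are bounded away from zero, it also matches every fixed-budget Markov chain method that mixes from all starts. For general programs, no sampler matches all exact samplers.

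Several questions remain open. We do not know whether the term $d/\theta_{\min}$ in Theorem 2 is needed, or whether a gap as in Theorem 3 occurs for BNs. Sweeps charge only for the most heavily used source, so optimality in the total number of draws would require learning how to divide draws among sources. Finally, an efficient acceptance test for polytrees would turn these bounds on draws into bounds on running time.

## A Appendix

### A.1 Proof of Lemma 1

Suppose that $\Pr(T\le t)>0$ on some instance. Choose a valid run $\rho$ and a source $r$ that attain the depth $d$, and fix all other sources as in that instance.

For each valid run $\rho'$, let $A_{\rho'}$ be the probability that $T\le t$ and the output is $\rho'$. This is a polynomial of degree at most $t$ on the affine space $\sum_a\theta_{r,a}=1$. By interruptibility, $A_\rho$ is nonzero, and
$$w(\rho')\,\theta^{h^\circ(\rho')}A_\rho=w(\rho)\,\theta^{h^\circ(\rho)}A_{\rho'}.$$

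Since $|\mathsf{Vals}|\ge2$, the coordinates $\theta_{r,a}$ are pairwise coprime polynomials of degree one on this space. For each $a$, choose $\rho'$ with $h^\circ_{r,a}(\rho')=0$. The identity shows that $\theta_{r,a}^{\,h^\circ_{r,a}(\rho)}$ divides $A_\rho$. Hence $t\ge\deg A_\rho\ge d$. ∎

### A.2 Proof of Lemma 4

(a) First let $Y_1,\dots,Y_{12}$ be independent draws from one source. Let $\psi\ge0$ satisfy $\mathbb E\psi(Y_1)^b=1$, so that $\psi^b\le1/\theta_{\min}\le2^b$. Define
$$F(v)=\exp\big(\tfrac b4(v^{1/b}-1)\big).$$
Its second derivative has the sign of $\frac14v^{1/b}+\frac1b-1$. So $F$ is concave on $[0,2^b]$. Using $z\le e^{z-1}$ and Jensen's inequality,
$$\mathbb E\Big(\tfrac1{12}\sum_i\psi(Y_i)\Big)^{3b}\le\prod_i\mathbb E\,F\big(\psi(Y_i)^b\big)\le F(1)^{12}=1.$$
Thus averaging over twelve draws is a contraction from $L^b$ to $L^{3b}$. By Minkowski's integral inequality, so is any tensor product of such operators.

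Arrange the $12t$ draws of each source in $t$ groups of twelve, and form $\xi$ by choosing one draw uniformly from each group. The pair $(\xi,G)$ then has the stated law. The tensor product over all groups maps $\varphi(\xi)$ to its conditional expectation given all the draws. Conditioning only on $G$ does not increase the norm. This proves (a).

(b) The operator $\varphi\mapsto\mathbb E[\varphi(\xi)\mid G]$ is a contraction from $L^1$ to $L^1$, and from $L^\ell$ to $L^{3\ell}$. Choose $\sigma\in[\frac12,1]$ with $1-\sigma+\sigma/(3\ell)=\frac12$. By the Riesz–Thorin theorem, the operator is a contraction from $L^q$ to $L^2$, where
$$\tfrac1q=\tfrac12+\tfrac{2\sigma}{3\ell}\ge\tfrac{1+\eta}2.$$
Its adjoint is $f\mapsto\mathbb E[f(G)\mid\xi]$, and (b) follows by duality. ∎

### A.3 Proof of Lemma 7

Put $\lambda=2^{-35\ell}$ and $\Lambda=30\ell$, so that $b=8\Lambda$.

*One pair of draws.* Let $Y,Y'$ be independent draws from one source. For a symmetric function $F\ge0$ of two values, define
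$$BF(y)=\mathbb EF(y,Y')+\lambda\,\mathbb EF(Y,Y').$$
We claim that
$$\exp\mathbb E\log BF(Y)\ge\big(\mathbb EF^{1/b}\big)^b.\tag{11}$$

We may assume $F\ne0$. Since $F\le4^\ell\,\mathbb EF$, the variable $v=\log(F+\lambda\mathbb EF)$ ranges over an interval of length at most $\Lambda$.

For $|z|\le1$ we have $1+z+z^2/3\le e^z\le1+z+z^2$. So every centered variable $\zeta$ with $|\zeta|\le\Lambda$ satisfies
$$\log\mathbb Ee^\zeta\ge\Lambda\log\mathbb Ee^{\zeta/\Lambda}\ge\frac{\operatorname{Var}\zeta}{4\Lambda},\qquad b\log\mathbb Ee^{\zeta/b}\le\frac{\operatorname{Var}\zeta}b.$$

The centered projections of $v$ onto functions of $Y$ and of $Y'$ are orthogonal. By symmetry they have equal variance. Hence $\mathbb E\operatorname{Var}(v\mid Y)\ge\frac12\operatorname{Var}v$, and
$$\mathbb E\log BF(Y)=\mathbb E\log\mathbb E[e^v\mid Y]\ge\mathbb Ev+\frac{\operatorname{Var}v}{8\Lambda}\ge b\log\mathbb Ee^{v/b}\ge b\log\mathbb EF^{1/b}.$$
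This proves (11).

*Many pairs.* Inequality (11) extends to tensor products of the operators $B$, for functions that are symmetric within each pair. To see this, apply it to one pair at a time. Between applications, exchange the order of the two means by
$$\exp\mathbb E_y\log\mathbb E_zH(y,z)\ge\mathbb E_z\exp\mathbb E_y\log H(y,z)\qquad(H\ge0),$$
which is superadditivity of the geometric mean.

*Definition of $\tilde f$.* View a histogram $S$ of height $u+d$ as a list of $(u+d)R$ draws. For a subset $J$ of these draws, let $S^J$ result from deleting $J$ and then adding fresh draws up to height $2u+d$. Put
$$\tilde f(S)=\sum_J\lambda^{|J|}\,\mathbb Ef(S^J).$$
The term in which every draw is deleted is positive, so $\tilde f>0$.

*Part (a).* Fix $x$, and view $f(x+G)$ as a function of $uR$ pairs of draws. Apply the tensor product of the operators $B$ to it. The result is the sum of those terms of $\tilde f(x+\xi)$ in which $J$ contains only draws of $\xi$. The other terms are nonnegative, so (a) follows from the tensorized form of (11).

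*Part (b).* Split $J$ into draws of $\xi$ and draws of $X$. Replacing draws of $\xi$ by fresh ones does not change the law. Therefore
$$\mathbb E\tilde f(X+\xi)=(1+\lambda)^{uR}\,\mathbb E\sum_J\lambda^{|J|}f(X_J+G).$$
Here $J$ ranges over sets of draws of $X$, and $X_J$ is $X$ with those draws resampled.

Moving one unit between two entries of a source multiplies $P_{2u}$ by at most $2u/\theta_{\min}\le4^\ell$, provided both histograms are nonnegative. If $S$ is rich, then $S-y$ is nonnegative for every histogram $y$ of height $d$. Hence, for rich $S$,
$$P_{2u}(S-X_J)\le4^{\ell|J|}\,P_{2u}(S-X).$$
Since $f$ is supported on rich histograms and $(u+d)R\le2^\ell$,
$$\mathbb E\tilde f(X+\xi)\le(1+4^\ell\lambda)^{(u+d)R}\,\mathbb Ef(X+G)\le\exp(2^{-32\ell})\,\mathbb Ef(X+G).\qquad∎$$
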